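\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Su}{\mathcal S}
\newcommand{\An}{\mathcal A}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\lx}{\mathsf x}
\newcommand{\ly}{\mathsf y}

\title{Beyond successors: The limits of breaking ties with ancestors\\ in acyclic digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integer programs over directed acyclic graphs (DAGs) contain many copies of each graph. Zhang and Misener remove copies by sorting the nodes lexicographically by their successor sets, and conjecture that ties can always be broken by sorting ancestor sets in the same way. This paper refutes the conjecture with a nine-node DAG. We show that the conjectured constraints remove every copy of all but an exponentially small fraction of DAGs, and that deciding whether a DAG keeps a copy is NP-complete. We then give a valid rule, which consults the nearest ancestor first, and prove that there is little alternative. Among total orders on ancestor sets that depend only on how the non-shared ancestors interleave, exactly three are valid for every graph size. Finally, a valid rule that compares tied nodes by a weighted count of their ancestors, with integer weights of magnitude at most $W\ge2$, uses only $O(\log W)$ distinct weights per constraint on average. This bound is tight for $W\le 2^n$, where $n$ is the number of nodes.
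\end{abstract}

\section{Introduction}\label{sec:intro}

In tasks such as neural architecture search, the object being optimized is a directed acyclic graph (DAG). An integer program has to index the nodes, so a graph with $n$ nodes may occur up to $n!$ times in the feasible region. Symmetry-breaking constraints discard some of these copies \cite{crawford,codish13,rintanen}. They are useful only if they are \emph{valid}, i.e., if every graph keeps at least one copy. Otherwise, a solver may certify a solution as optimal after the true optimum has been cut off.

Zhang and Misener \cite{zm} encode graphs together with their reachability relation, which makes new constraints available. Let $\Su(v)$ be the set of nodes other than $v$ that $v$ can reach, and let $\An(v)$ be the set of nodes other than $v$ that can reach $v$. Write $[n]=\{0,\dots,n-1\}$, and let $LO$ be the lexicographic order in which the smallest index is the most significant. They prove \cite[Theorem 4]{zm} that every weakly connected DAG has an indexing with
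\begin{equation}\label{eq:succ}
 LO(\Su(v))\le LO(\Su(v+1)),\quad\forall v\in[n-1].
\end{equation}
Eq.~\eqref{eq:succ} leaves nodes with equal successor sets unordered. They conjecture \cite[Conjecture 1]{zm} that one can also require
\begin{equation}\label{eq:anc}
 \Su(v)=\Su(v+1)\ \Rightarrow\ LO(\An(v))\le LO(\An(v+1)),\quad\forall v\in[n-1].
\end{equation}
They verify the conjecture for $n\le7$, and Eqs.~\eqref{eq:succ}--\eqref{eq:anc} give the best counts for DAGs in their experiments. They also note that the powers of two in their linear constraints may cause numerical trouble, and list alternatives as future work.

This paper studies how far Eq.~\eqref{eq:succ} can be strengthened by comparing ancestors. The conjecture fails at $n=9$, and asymptotically it fails for almost every DAG. The cause is feedback: breaking a tie reorders the ancestors, and Eq.~\eqref{eq:anc} uses those ancestors to judge the tie. A valid rule is obtained by making the \emph{largest} index the most significant and reversing the preference. We then turn the feedback into a general construction, in which two pairs of tied nodes can never both be satisfied. It yields a uniqueness theorem for the corrected rule and a lower bound on the weights of linear rules. Table~\ref{tab:summary} lists the results. All of them concern rules imposed on top of Eq.~\eqref{eq:succ}.

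\begin{table}[t]
\centering
\caption{Rules for breaking the ties left by Eq.~\eqref{eq:succ}. Section~\ref{sec:valid} defines the last three rows.}\label{tab:summary}
\begin{tabular}{llc}
\toprule
Rule & Result & Theorem\\
\midrule
Eq.~\eqref{eq:anc} & loses a weakly connected DAG with $9$ nodes & \ref{thm:nine}\\
 & deciding whether a DAG is retained is NP-complete & \ref{thm:np}\\
 & retains an $e^{-\Omega(n)}$ fraction of DAGs & \ref{thm:random}\\
nearest-first & valid, with an $O(n^3)$ indexing algorithm & \ref{thm:feasible}\\
total word orders & exactly three are valid for every $n$ & \ref{thm:unique}\\
valid linear rules & $O(\log 2W)$ distinct weights per constraint on average & \ref{thm:weights}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Paper structure:} Section~\ref{sec:setting} restates the constraints as conditions on pairs of nodes. Section~\ref{sec:lost} studies the graphs that Eq.~\eqref{eq:anc} removes. Section~\ref{sec:valid} gives the corrected rule, proves the two limits on alternatives, and discusses related work. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:example} works through the nine-node example.

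\section{Successor and Ancestor Constraints}\label{sec:setting}

An indexing is a bijection from the nodes to $[n]$. Once it is fixed, we identify nodes with their indexes. A node \emph{precedes} another if its index is smaller, and ``first'' and ``last'' refer to this order. For distinct sets $X,Y\subseteq[n]$, the order used in \cite{zm} is
\[
 LO(X)<LO(Y)\iff \min(X\sd Y)\in X\iff \rho(X)>\rho(Y),
 \qquad\text{where }\rho(X)=\sum_{u\in X}2^{n-1-u}.
\]

\begin{definition}
Nodes with equal successor sets are \emph{twins}. An indexing is \emph{admissible} if it satisfies Eq.~\eqref{eq:succ}. A DAG is \emph{retained} if some admissible indexing satisfies Eq.~\eqref{eq:anc}, and is \emph{lost} otherwise.
\end{definition}

In an admissible indexing, each class of twins has consecutive indexes. By transitivity of $LO$, Eq.~\eqref{eq:succ} is equivalent to the first condition below, and Eqs.~\eqref{eq:succ}--\eqref{eq:anc} are equivalent to both.

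\textbf{Condition $(\mathcal C_S)$:} If $u$ precedes $v$ and $\Su(u)\ne\Su(v)$, then the first node of $\Su(u)\sd\Su(v)$ lies in $\Su(u)$.

\textbf{Condition $(\mathcal C_A)$:} If $u$ precedes its twin $v$ and $\An(u)\ne\An(v)$, then the first node of $\An(u)\sd\An(v)$ lies in $\An(u)$.

The \emph{height} of a node is the length of a longest path starting from it. Nodes of equal height form a \emph{layer}.

\begin{proposition}\label{prop:layers}
In an admissible indexing, higher layers precede lower layers. In particular, $\An(v)\subseteq[v]$.
\end{proposition}
\begin{proof}
We show by induction on $h$ that a node $u$ of height greater than $h$ precedes any node $v$ of height at most $h$. If $h=0$, then $\Su(v)=\emptyset\ne\Su(u)$. If $h\ge1$, then $u$ has a successor of height at least $h$, which by induction precedes every successor of $v$. In both cases the first node of $\Su(u)\sd\Su(v)$ lies in $\Su(u)$, so $v$ cannot precede $u$.
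\end{proof}

\section{Graphs Lost under the Ancestor Constraints}\label{sec:lost}

\subsection{A Counterexample}

Let $D$ be a digraph with a loop at every node, and let $N^-(j)$ be the set of in-neighbors of $j$, so that $j\in N^-(j)$. Call an ordering of $D$ \emph{sorted} if, whenever $i$ precedes $j$ and $N^-(i)\ne N^-(j)$, the first node of $N^-(i)\sd N^-(j)$ lies in $N^-(i)$. Define a DAG $T(D)$ with three nodes $a_i,b_i,c_i$ for each node $i$ of $D$, and with edges
\[
 c_i\to b_i\to a_i\quad\text{for all }i,\qquad\quad c_i\to a_j\quad\text{for all edges }i\to j\text{ of }D\text{ with }i\ne j.
\]

\begin{lemma}\label{lem:lift}
$T(D)$ is retained if and only if $D$ has a sorted ordering.
\end{lemma}
\begin{proof}
The layers of $T(D)$ are $\{a_i\}$, $\{b_i\}$ and $\{c_i\}$. We have $\Su(b_i)=\{a_i\}$, and $b_i$ is the only successor of $c_i$ in the middle layer. By Proposition~\ref{prop:layers} and Condition $(\mathcal C_S)$, an indexing is admissible exactly when it lists the $c_i$, then the $b_i$, then the $a_i$, using one ordering of $D$ all three times.

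The only twins are the $a_j$, and $\An(a_j)=\{b_j\}\cup\{c_i: i\in N^-(j)\}$. If $N^-(i)=N^-(j)$, then $\An(a_i)\sd\An(a_j)=\{b_i,b_j\}$ and Condition $(\mathcal C_A)$ holds for this pair. Otherwise, Condition $(\mathcal C_A)$ for $a_i,a_j$ is the sortedness condition for $i,j$.
\end{proof}

Let $C_3$ be the cycle $0\to1\to2\to0$ with loops. An \emph{st-DAG} is a DAG with one source and one sink.

\begin{theorem}\label{thm:nine}
The weakly connected DAG $T(C_3)$, with nine nodes and nine edges, is lost. Hence \cite[Conjecture 1]{zm} is false.
\end{theorem}
\begin{proof}
We have $N^-(0)=\{0,2\}$, $N^-(1)=\{0,1\}$ and $N^-(2)=\{1,2\}$. Suppose that $C_3$ has a sorted ordering. By rotational symmetry, assume that $0$ is first. Since $0\in N^-(1)\setminus N^-(2)$, node $1$ precedes node $2$. Then the first node of $N^-(0)\sd N^-(1)=\{1,2\}$ is $1$, which is not in $N^-(0)$. This is a contradiction, and Lemma~\ref{lem:lift} applies.
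\end{proof}

The obstruction persists inside larger graphs.

\begin{proposition}\label{prop:module}
Suppose that a node set $V'$ induces $T(C_3)$ in a DAG $G$, and that all nodes of $V'$ have the same successors outside $V'$ and the same ancestors outside $V'$. Then $G$ is lost.
\end{proposition}
\begin{proof}
A path between two nodes of $V'$ stays in $V'$, because an outside node on it would be both an ancestor and a successor of every node of $V'$. So for $u,v\in V'$, the sets $\Su(u)\sd\Su(v)$ and $\An(u)\sd\An(v)$ are the same in $G$ as in $T(C_3)$. An ordering of $G$ satisfying Conditions $(\mathcal C_S)$ and $(\mathcal C_A)$ would restrict to one of $T(C_3)$.
\end{proof}

\begin{remark}
Adding a source above all $c_i$ and a sink below all $a_i$ gives a lost st-DAG with $11$ nodes. By the computation in \cite{zm}, a smallest lost weakly connected DAG has $8$ or $9$ nodes. We do not decide which.
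\end{remark}

\subsection{Recognizing Retained Graphs}

\begin{theorem}\label{thm:np}
Every DAG with at most two layers is retained. Deciding whether a weakly connected DAG with three layers is retained is NP-complete.
\end{theorem}
\begin{proof}
The first claim is the standard fact that the rows and columns of a matrix can both be sorted \cite{lubiw,flener}. Take the adjacency matrix with the upper layer as rows and the lower layer as columns. Permute rows and columns so that the matrix, read row by row, is lexicographically largest. Swapping two adjacent rows or columns that are out of order would increase it. Hence, with the upper layer listed first, both conditions hold.

The decision problem is clearly in NP. We reduce from 3-SAT with three distinct variables per clause. The digraph $D$ has a loop at every node. It consists of classes $U_1,\dots,U_K$, with the variable classes numbered before the clause classes, and of markers $m_1,\dots,m_K$.
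\begin{itemize}
\item The class of a variable consists of its two literals.
\item The class of a clause has one \emph{group} for each of the eight assignments $\tau$ to its variables. The group of the falsifying assignment is a triangle $t_0\to t_1\to t_2\to t_0$. Each other group is a single node $y_\tau$, with an edge $y_\tau\to t_0$. Every node in the group of $\tau$ receives an edge from each of the three literals that $\tau$ makes true.
\item Every node has an edge to every marker. Marker $m_k$ has an edge to every node of $U_j$ with $j<k$.
\end{itemize}
The DAG $T(D)$ is weakly connected and has three layers. By Lemma~\ref{lem:lift}, it suffices to determine when $D$ has a sorted ordering.

\textbf{Order of the classes.} Markers have all nodes as in-neighbors, while the other nodes miss $m_1$. So markers come first. For $u\in U_j$ and $v\in U_k$ with $j<k$, the markers in $N^-(u)\sd N^-(v)$ are $m_{j+1},\dots,m_k$, and all lie in $N^-(u)$. Thus sortedness holds for all pairs not lying in a common class if and only if the markers come first and are followed by $U_1,\dots,U_K$ in this order. Assume this from now on.

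\textbf{Variable classes.} The in-neighbor sets of the two literals differ only by their loops, so both orders are allowed. Let $\sigma$ be the assignment that makes the earlier literal of every variable true.

\textbf{Clause classes.} Take nodes in the groups of $\tau\ne\tau'$. The first node that is an in-neighbor of exactly one of them is the $\sigma$-true literal of the first variable on which $\tau$ and $\tau'$ differ. So sortedness between groups says exactly that the groups appear one after another, ordered lexicographically by agreement with $\sigma$. In particular, the group that agrees with $\sigma$ comes first.

It remains to order the triangle. If $\sigma$ falsifies the clause, the triangle precedes all $y_\tau$ of this clause. Comparisons within the triangle are then decided by its own nodes, and no order works, by the proof of Theorem~\ref{thm:nine}. If $\sigma$ satisfies the clause, some $y_\tau$ precedes the triangle, and the order $t_0,t_1,t_2$ works. Indeed, the first $y_\tau$ decides both comparisons involving $t_0$ in its favor, and the first node of $N^-(t_1)\sd N^-(t_2)=\{t_0,t_2\}$ lies in $N^-(t_1)$.

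Therefore $D$ has a sorted ordering if and only if the formula is satisfiable.
\end{proof}

\subsection{Almost Every DAG Is Lost}

\begin{theorem}\label{thm:random}
The fraction of $n$-node DAGs that are retained is $e^{-\Omega(n)}$. The same holds among weakly connected DAGs and among st-DAGs, and in each case graphs may be counted as labeled or up to isomorphism.
\end{theorem}

We use the layer decomposition of a random DAG, as studied by McKay \cite{mckay}. Let $g_n$ be the number of labeled DAGs, and put $\hat g_n=g_n/(n!\,2^{\binom n2})$. The out-neighbors of a node of height $h\ge1$ form an arbitrary set of lower nodes that meets layer $h-1$. So the DAGs with layer sizes $k_0,\dots,k_m$ contribute
\begin{equation}\label{eq:weight}
 \prod_{h=0}^m\frac1{k_h!\,2^{\binom{k_h}2}}\ \prod_{h=1}^m\bigl(1-2^{-k_{h-1}}\bigr)^{k_h}
\end{equation}
to $\hat g_n$. Given the layers of a uniformly random labeled DAG, different nodes choose their out-neighbors independently. Each potential \emph{long} edge, i.e., one that skips a layer, is present with probability $1/2$, independently of all other edges.

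A \emph{site} consists of five consecutive layers of sizes $1,3,3,3,1$, in which the top node has an edge to all three nodes of the layer below it. The estimate of $\hat g_n$ in the next proposition is classical \cite{robinson}. We derive it in a form that also counts sites.

\begin{proposition}\label{prop:sites}
There are constants $\zeta,\varepsilon>0$ such that $\hat g_n=\Theta(\zeta^{-n})$, and such that a uniformly random labeled DAG has at least $\varepsilon n$ sites with probability $1-e^{-\Omega(n)}$.
\end{proposition}
\begin{proof}
Cut the sequence $k_0,\dots,k_m$ after every entry equal to $1$. Eq.~\eqref{eq:weight} factors over the pieces, so
\[
 \sum_n\hat g_nz^n=E(z)+\frac{B(z)F(z)}{1-R(z)}.
\]
Here $E$ counts sequences without a $1$, $B$ counts the piece ending at the first $1$, $R$ counts a piece that starts after a $1$ and ends at the next $1$, and $F$ counts the possibly empty remainder. Put $Q(z)=\sum_{k\ge2}z^k/(k!\,2^{\binom k2})$. Each of $E,B,R,F$ is coefficientwise at most $(1+z)/(1-Q(z))$. Since $Q(1.8)<0.94$, all four converge at $1.8$.

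The pieces $(1)$ and $(2,1)$ contribute $z/2+3z^3/64$ to $R$, so $R(1.8)>1$. Hence $R(\zeta)=1$ for some $0<\zeta<1.8$. As $R$ has nonnegative coefficients and a positive linear term, $\zeta$ is a simple zero of $1-R$ and its only zero with $|z|\le\zeta$. This gives $\hat g_n=\Theta(\zeta^{-n})$.

Now weight each DAG by $2^{-s}$, where $s$ is its number of sites. Each piece $(3,3,3,1)$ counted by $R$ forms a site with probability $1/7$, independently. So the weighting replaces $R(z)$ by $R(z)-\eta z^{10}$ for some $\eta>0$, and the coefficients stay nonnegative. The new series converges at some point larger than $\zeta$. Thus $\mathbb E[2^{-s}]=e^{-\Omega(n)}$, and $\Pr(s<\varepsilon n)\le2^{\varepsilon n}\,\mathbb E[2^{-s}]=e^{-\Omega(n)}$ for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
\textbf{Labeled DAGs.} Call a node \emph{solitary} if it is alone in its layer. A solitary node is reached by every node of every higher layer. For a solitary node $\beta$, let $M(\beta)$ be the set of lower nodes that receive no edge from $\beta$ and no edge from a solitary node below $\beta$. Then $\beta$ reaches all lower nodes outside $M(\beta)$.

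Fix the layers. For a node $y$, scan the potential long edges from solitary nodes to $y$ from the bottom up, and let $Z_y$ count those scanned before one is found present. Then $y$ belongs to at most $1+Z_y$ of the sets $M(\beta)$. The $Z_y$ are independent and $\Pr(Z_y\ge t)\le2^{-t}$. By a Chernoff bound for geometric variables, $\sum_\beta|M(\beta)|\le3n$ with probability $1-e^{-\Omega(n)}$. By Proposition~\ref{prop:sites}, with probability $1-e^{-\Omega(n)}$ there are therefore at least $\varepsilon n/2$ sites whose bottom node $\beta$ has $|M(\beta)|\le6/\varepsilon$.

This event is determined by the layers and the out-neighbors of the solitary nodes. Condition on these data. Different sites have disjoint sets of nine inner nodes. So, independently for each of the sites above and with probability at least $2^{-27-54/\varepsilon}$, the inner nodes induce $T(C_3)$ and send no edge to $M(\beta)$. With probability $1-e^{-\Omega(n)}$, this happens at some site. Outside these nine nodes, each of them has successors $\{\beta\}\cup\Su(\beta)$, and its ancestors are the top node of the site and all higher nodes. By Proposition~\ref{prop:module}, the DAG is lost.

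\textbf{Isomorphism classes.} Almost all DAGs have no nontrivial automorphism \cite{bender}. We need the quantitative form
\begin{equation}\label{eq:aut}
 \sum_G\bigl(|\mathrm{Aut}(G)|-1\bigr)\le e^{-\Omega(n)}g_n,
\end{equation}
where $G$ ranges over labeled DAGs. By Eq.~\eqref{eq:weight} and Proposition~\ref{prop:sites}, only $2^{-\Omega(n^2)}g_n$ DAGs have a layer with more than $n/10$ nodes, and each contributes at most $n!$. Now fix layers with at most $n/10$ nodes each. Automorphisms preserve layers. A layer-preserving permutation that moves $m$ nodes moves at least $0.35mn$ potential long edges, so it is an automorphism with probability at most $2^{-mn/6}$. Since $\sum_{m\ge2}n^m2^{-mn/6}=e^{-\Omega(n)}$, Eq.~\eqref{eq:aut} follows. The number of retained isomorphism classes is thus
\[
 \frac1{n!}\sum_{G\text{ retained}}|\mathrm{Aut}(G)|\le e^{-\Omega(n)}\frac{g_n}{n!}.
\]

\textbf{Subspaces.} Every st-DAG is weakly connected, and an isomorphism class has at most $n!$ members. So it suffices to find $\Omega(g_n)$ labeled st-DAGs. The fraction of labeled DAGs with at least $k$ sources is at most
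\[
 \binom nk2^{k(n-k)}\frac{g_{n-k}}{g_n}=O\Bigl(\frac{\zeta^k}{k!\,2^{\binom k2}}\Bigr),
\]
and the same holds for sinks. So for a constant $k$, at least half of the DAGs on $n-2$ nodes have fewer than $k$ sources and fewer than $k$ sinks. Add a new source, joined to all old sources and to any set of other old nodes, and add a new sink symmetrically. This gives at least $n(n-1)4^{n-2-k}g_{n-2}/2=\Omega(g_n)$ distinct st-DAGs.
\end{proof}

\section{Valid Tie Breaking}\label{sec:valid}

We now ask what can replace Eq.~\eqref{eq:anc}. Lexicographic comparisons and comparisons of weighted sums both ignore shared ancestors, which suggests the following definition.

\begin{definition}[Ties and rules]
If $v$ and $v+1$ are twins in an admissible indexing, their \emph{tie} is the triple $(v,X,Y)$ with $X=\An(v)\setminus\An(v+1)$ and $Y=\An(v+1)\setminus\An(v)$. A \emph{rule} accepts or rejects each triple, and accepts when $X=Y=\emptyset$. It is \emph{valid for $n$} if every weakly connected DAG with $n$ nodes has an admissible indexing whose ties are all accepted.
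\end{definition}

\subsection{The Nearest-First Rule}

Eq.~\eqref{eq:anc} accepts a nontrivial tie when $\min(X\cup Y)\in X$. The \emph{nearest-first rule} accepts it when $\max(X\cup Y)\in Y$. More generally, for $\theta\in\{-1,0,1\}$, define a total order on finite sets of indexes by
\[
 X\preceq_\theta Y\iff\Bigl(\theta|X|,\ \sum_{u\in X}2^u\Bigr)\le\Bigl(\theta|Y|,\ \sum_{u\in Y}2^u\Bigr),
\]
where pairs are compared lexicographically. Shared elements do not affect this comparison, and $\theta=0$ gives the nearest-first rule.

\begin{theorem}\label{thm:feasible}
For any DAG and any $\theta\in\{-1,0,1\}$, Algorithm~\ref{alg:index} returns in $O(n^3)$ time an admissible indexing in which every tie $(v,X,Y)$ satisfies $X\preceq_\theta Y$.
\end{theorem}

The algorithm postpones each tie until an ancestor resolves it. It keeps a list of disjoint sets of nodes, called \emph{cells}. The listed nodes are to receive the largest indexes, cell by cell, with the order inside each cell left open. A node $y$ is \emph{available} if it is unlisted and all its successors are listed. Its \emph{cost} is the least value of $\rho(\Su(y))$ consistent with the list. This value is attained by placing the successors of $y$ at the end of each cell.

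\begin{algorithm}[t]
\caption{Nearest-first indexing}\label{alg:index}
\begin{algorithmic}
\State \textbf{Input:} a DAG and $\theta\in\{-1,0,1\}$.
\State Start with an empty list of cells.
\While{some node is unlisted}
\State Choose an available node $y$ of least cost.
\State Replace each cell $C$ by $C\setminus\Su(y)$ followed by $C\cap\Su(y)$. \Comment{drop empty cells}
\State Split the set of $y$ and its twins into cells by the value of $\theta|\An(\cdot)|$.
\State Put these cells at the front of the list, in increasing order of this value.
\EndWhile
\State \textbf{Output:} any indexing consistent with the list.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
An available node exists in each iteration by acyclicity. Let $y_t$ be the node chosen in iteration $t$, and let $\gamma_t$ be its cost at that time. Afterwards $\Su(y_t)$ is a union of cells, so $\rho(\Su(y_t))=\gamma_t$ in the output. If $y_{t+1}$ was available in iteration $t$, then $\gamma_{t+1}\ge\gamma_t$, because splitting cells cannot lower a cost. Otherwise, $y_{t+1}$ reaches $y_t$ or a twin of $y_t$. Then $\Su(y_{t+1})\supseteq\Su(y_t)$, and again $\gamma_{t+1}\ge\gamma_t$. Nodes listed later get smaller indexes, so the output is admissible.

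Consider a tie $(v,X,Y)$ with $X\cup Y\ne\emptyset$. If the twins entered the list in different cells, then $\theta|X|<\theta|Y|$. Otherwise $\theta|X|=\theta|Y|$. All their ancestors are listed after them, so they are separated in the first iteration $t$ in which $\Su(y_t)$ contains exactly one of them. The last node of $X\cup Y$ is then $y_t$ or a twin of $y_t$. The one of $v,v+1$ that it reaches is placed later, so $\max(X\cup Y)\in Y$.

Reachability is computed in $O(n^3)$ time. Each of the at most $n$ iterations computes and compares at most $n$ costs, each an $n$-bit string obtained in $O(n)$ time.
\end{proof}

\begin{remark}
Let $r_{u,v}$ be the binary variable of \cite{zm} indicating that $u$ reaches $v$. For DAGs with $n$ nodes, Eq.~\eqref{eq:succ} and the nearest-first rule are together equivalent to the $n-1$ inequalities
\begin{equation}\label{eq:linear}
 \sum_{u<v}2^u(r_{u,v}-r_{u,v+1})\le2^n\Bigl(\sum_{u\ne v}2^{n-1-u}r_{v,u}-\sum_{u\ne v+1}2^{n-1-u}r_{v+1,u}\Bigr),\quad\forall v\in[n-1],
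\end{equation}
because the left-hand side has magnitude less than $2^n$. The correction needs no new variables.
\end{remark}

\subsection{Uniqueness}

The \emph{word} of a pair $(X,Y)$ of disjoint sets lists the elements of $X\cup Y$ in increasing order, writing $\lx$ for an element of $X$ and $\ly$ for an element of $Y$. The complement $\bar\omega$ of a word $\omega$ exchanges the two letters.

\begin{definition}
A \emph{word rule} accepts or rejects $(v,X,Y)$ according to the word of $(X,Y)$ alone. It is \emph{decisive} if it never accepts both a nonempty word and its complement. A \emph{total word order} is a total order $\preceq$ on finite sets of nonnegative integers in which the comparison of $P$ and $P'$ depends only on the word of $(P\setminus P',P'\setminus P)$. It defines the decisive word rule that accepts when $X\preceq Y$.
\end{definition}

Both $LO$ and the three orders $\preceq_\theta$ are total word orders. A general word rule need not be transitive or expressible by a linear inequality.

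\begin{theorem}\label{thm:unique}
(i) If a decisive word rule is valid for infinitely many $n$, then it agrees with the nearest-first rule whenever $|X|=|Y|$. (ii) The total word orders that are valid for every $n$ are exactly $\preceq_{-1}$, $\preceq_0$ and $\preceq_1$. Every other total word order is invalid for all sufficiently large $n$.
\end{theorem}

The proof needs one proposition, which places nodes at prescribed indexes, and two lemmas. A family of nonempty integer intervals is \emph{separated} if all of them lie in $\{0,\dots,n-4\}$ and any two have at least one index strictly between them.

\begin{proposition}\label{prop:scaffold}
Let $\mathcal J$ be a nonempty separated family. Let $H$ be a DAG whose nodes are partitioned into blocks $B_J$, $J\in\mathcal J$, with $|B_J|=|J|$, such that every edge leads to a block with a strictly later interval. Then $H$ extends to a weakly connected DAG $G$ with $n$ nodes such that:
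\begin{enumerate}
\item[(a)] every admissible indexing of $G$ assigns the indexes in $J$ to $B_J$;
\item[(b)] for $u,v$ in a common block, $\Su(u)\setminus\Su(v)$ and $\An(u)\setminus\An(v)$ are the same in $G$ as in $H$.
\end{enumerate}
\end{proposition}
\begin{proof}
Add a node $z_i$ for every $0\le i\le n-2$ not covered by $\mathcal J$, and join these nodes into a directed path in increasing order of $i$. Add a further sink $e$. For each $J$, the node $z_J:=z_{\max J+1}$ exists and is not the end of the path. Give every node of $B_J$ an edge to $e$ and an edge to the out-neighbor of $z_J$. The resulting DAG $G$ is weakly connected and has $n$ nodes.

For $u\in B_J$ we have $\Su_G(u)=\Su_H(u)\cup\{e\}\cup\Su_G(z_J)$ and $\An_G(u)=\An_H(u)$, which proves (b). By induction from the last block, the nodes of $B_J$ have the same height as $z_J$. So the layers are the sets $B_J\cup\{z_J\}$, the set $\{z_{n-2},e\}$, and the remaining path nodes taken singly. By Proposition~\ref{prop:layers}, they appear in the order of the path. Since $\Su_G(u)\supsetneq\Su_G(z_J)$ for $u\in B_J$, the block $B_J$ precedes $z_J$. This proves (a).
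\end{proof}

The two lemmas hold for arbitrary rules.

\begin{lemma}[One pair]\label{lem:one}
Let $X$ and $Y$ be disjoint. Suppose that the intervals $\{u\}$ for $u\in X\cup Y$, $\{i,i+1\}$ and $\{v,v+1\}$ are distinct and separated, with $\{v,v+1\}$ last. A rule valid for $n$ accepts at least one of
\[
 (v,\ X\cup\{i\},\ Y\cup\{i+1\})\qquad\text{and}\qquad(v,\ Y\cup\{i\},\ X\cup\{i+1\}).
\]
\end{lemma}
\begin{proof}
In Proposition~\ref{prop:scaffold}, place a block $\{s^0,s^1\}$ at $\{v,v+1\}$ and a block $\{p^0,p^1\}$ at $\{i,i+1\}$, with edges $p^\alpha\to s^\alpha$. The node at $u$ has an edge to $s^0$ if $u\in X$, and to $s^1$ if $u\in Y$. The nodes $s^0,s^1$ are twins. If $s^\alpha$ has index $v$ in an admissible indexing, then $p^\alpha$ has index $i$ by Condition $(\mathcal C_S)$. So their tie is the first triple if $\alpha=0$ and the second if $\alpha=1$.
\end{proof}

The next construction imitates the game of matching pennies. One pair of twins receives a prescribed tie when the two pairs are ordered alike, and the other pair does when they are ordered differently.

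\begin{lemma}[Two pairs]\label{lem:two}
For $k=1,2$, let $i_k,v_k$ be indexes and let $\mathcal J_k$ be a possibly empty family of intervals of even size. Suppose that these intervals, together with $\{i_k,i_k+1\}$ and $\{v_k,v_k+1\}$ for $k=1,2$, are distinct and separated. Suppose also that the intervals of $\mathcal J_1\cup\mathcal J_2$ precede both $i_1$ and $i_2$, which precede both $v_1$ and $v_2$. Put
\[
 X_k=\{i_k\}\cup\bigcup_{J\in\mathcal J_k}(\text{second half of }J),\qquad
 Y_k=\{i_k+1\}\cup\bigcup_{J\in\mathcal J_k}(\text{first half of }J).
\]
A rule valid for $n$ accepts at least one of $(v_1,X_1,Y_1)$ and $(v_2,X_2,Y_2)$.
\end{lemma}
\begin{proof}
Place blocks $\{s_k^0,s_k^1\}$ at $\{v_k,v_k+1\}$ and $\{p_k^0,p_k^1\}$ at $\{i_k,i_k+1\}$, with edges $p_k^\alpha\to s_k^\alpha$. Split the block of each $J\in\mathcal J_1\cup\mathcal J_2$ into equal parts $B_J^0$ and $B_J^1$. Give each node of $B_J^\alpha$ the out-neighbors
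\[
 \{s_1^\alpha,\ p_2^{1-\alpha},\ s_2^0,\ s_2^1\}\quad\text{if }J\in\mathcal J_1,\qquad\quad
 \{s_2^\alpha,\ p_1^{\alpha},\ s_1^0,\ s_1^1\}\quad\text{if }J\in\mathcal J_2.
\]
Apply Proposition~\ref{prop:scaffold}. The nodes $s_k^0,s_k^1$ are twins. The ancestors of $s_k^\alpha$ not shared with $s_k^{1-\alpha}$ are exactly $p_k^\alpha$ and the nodes of $B_J^\alpha$ for $J\in\mathcal J_k$.

Take any admissible indexing, and let $s_k^{\sigma_k}$ be the node with index $v_k$. By Condition $(\mathcal C_S)$, node $p_k^{\sigma_k}$ has index $i_k$.

\textbf{Case I:} $\sigma_1=\sigma_2$. For $J\in\mathcal J_1$, the successor sets of the two parts of $B_J$ differ in $\{p_2^0,p_2^1,s_1^0,s_1^1\}$. The first of these nodes is $p_2^{\sigma_2}$. So the first half of $J$ holds $B_J^{1-\sigma_2}=B_J^{1-\sigma_1}$, whose nodes reach $v_1+1$ but not $v_1$. The tie at $v_1$ is $(v_1,X_1,Y_1)$.

\textbf{Case II:} $\sigma_1\ne\sigma_2$. For $J\in\mathcal J_2$, the first distinguishing successor is $p_1^{\sigma_1}$. So the first half of $J$ holds $B_J^{\sigma_1}=B_J^{1-\sigma_2}$, whose nodes reach $v_2+1$ but not $v_2$. The tie at $v_2$ is $(v_2,X_2,Y_2)$.
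\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
(i) The rule is valid for arbitrarily large $n$ and sees only words, so we may spread out indexes as the lemmas require. By Lemma~\ref{lem:one}, for any words $\omega,\omega'$ it accepts $\omega\,\lx\ly\,\omega'$ or $\bar\omega\,\lx\ly\,\bar\omega'$. The complement of the latter is $\omega\,\ly\lx\,\omega'$. By decisiveness,
\begin{equation}\label{eq:monotone}
 \omega\,\lx\ly\,\omega'\text{ is rejected}\ \Rightarrow\ \omega\,\ly\lx\,\omega'\text{ is rejected}.
\end{equation}
Suppose that the rule rejects a word that has $m\ge1$ copies of each letter and ends in $\ly$. Applying Eq.~\eqref{eq:monotone} repeatedly within the first $2m-1$ letters shows that it rejects $\ly^{m-1}\lx^{m-1}\lx\ly$. In Lemma~\ref{lem:two}, let each $\mathcal J_k$ consist of one interval of size $2(m-1)$, or be empty if $m=1$. Both ties then have this rejected word, a contradiction. So every word with equal letter counts that ends in $\ly$ is accepted. By decisiveness, those ending in $\lx$ are rejected.

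(ii) The three orders are valid by Theorem~\ref{thm:feasible}. Conversely, let $\preceq$ be a total word order that is valid for infinitely many $n$. By (i), it agrees with $\preceq_0$ on sets of equal size.

\textbf{Case I:} $\{0\}\prec\emptyset$. Then adding an element makes any set smaller in the order. Let $|X|<|Y|$, and let $Z$ consist of $|Y|-|X|$ elements larger than all of $X\cup Y$. Then $Y\prec X\cup Z\prec X$. So the order is $\preceq_{-1}$.

In the remaining cases $\emptyset\prec\{0\}$, so adding an element makes any set larger.

\textbf{Case II:} $\{2\}\prec\{0,1\}$. Let $0<|X|<|Y|$, and choose $Y'\subseteq Y$ with $|Y'|=|X|+1$. Form $Y''$ by replacing two elements of $Y'$ with one element larger than all of $X\cup Y$. Then $X\prec Y''\prec Y'\preceq Y$. So the order is $\preceq_1$.

\textbf{Case III:} $\{0,1\}\prec\{2\}$. Let $X\ne\emptyset$ and $Y$ be disjoint, with $\ell=\max(X\cup Y)\in Y$. Raising $\ell$ does not change the word, so assume $\ell>\max X+|X|$. Starting from $X$, repeatedly replace two elements with the integer one above the current maximum. Each step makes the set larger in the order, and we end at a set $\{j\}$ with $j<\ell$. Then $X\preceq\{j\}\prec\{\ell\}\preceq Y$. So the order is $\preceq_0$.
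\end{proof}

\subsection{Small Weights}

Eq.~\eqref{eq:linear} still weights the ancestors by powers of two. One might tolerate some unresolved ties in return for small weights, e.g., by comparing the sums of the ancestors' indexes. We show that this rule is invalid for large $n$, as is any rule with small and pairwise distinct integer weights.

\begin{definition}
A \emph{linear rule} has integer weights $w_{u,v}$ for $0\le u<v\le n-2$, and accepts $(v,X,Y)$ when $\sum_{u\in X}w_{u,v}\ge\sum_{u\in Y}w_{u,v}$. Let $\kappa_v$ be the number of distinct values among $w_{0,v},\dots,w_{v-1,v}$.
\end{definition}

The weights may depend arbitrarily on $n$, $u$ and $v$. The rule need not be decisive or a word rule.

\begin{theorem}\label{thm:weights}
Let $W\ge1$. If a linear rule with $|w_{u,v}|\le W$ is valid for $n$, then
\[
 \sum_{v\in[n-1]}\kappa_v\le(12\log_2W+29)\,n.
\]
In particular, if the weights are pairwise distinct for each $v$, then $W\ge2^{(n-61)/24}$. Conversely, some valid linear rule with $|w_{u,v}|\le W$ has $\kappa_v=\min(v,\lfloor\log_2W\rfloor+2)$ for all $v$.
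\end{theorem}
\begin{proof}
Put $\Delta_v(i)=w_{i,v}-w_{i+1,v}$ for $i\le v-2$, and consider positions $v\le n-5$. Lemma~\ref{lem:one} with $X=Y=\emptyset$ gives $\Delta_v(i)\ge0$ for $i\le v-3$. By telescoping, these differences sum to at most $2W$. Let $N_v=\{i\le v-3:\Delta_v(i)>0\}$, and put
\[
 L=\lfloor2\log_2W\rfloor+3,\qquad K=6L+3.
\]
If $|N_v|\ge4$, let $x_v$ be the fourth smallest element of $N_v$, and let $I_v=\{i:x_v+K\le i\le v\}$. Otherwise let $I_v=\emptyset$.

We claim that $I_{v_1}\cap I_{v_2}=\emptyset$ whenever $v_1+3\le v_2\le n-5$. Suppose not. Then $x=\max(x_{v_1},x_{v_2})$ satisfies $x+6L\le v_1-3$. Let $P_k$ consist of the four smallest elements of $N_{v_k}$. Since
\[
 (\max P_1-\min P_2)+(\max P_2-\min P_1)\ge6,
\]
there are $j_1(0)\in P_1$ and $j_2(0)\in P_2$ that differ by at least $3$. Both are at most $x$. Define
\[
 j_1(t)=x+6t-3,\quad j_2(t)=x+6t\quad(1\le t\le L),\qquad
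 \Phi_k(t)=\sum_{t'=0}^t\Delta_{v_k}(j_k(t'))\quad(0\le t\le L).
\]
Both $\Phi_k$ are nondecreasing, with $1\le\Phi_k(0)$ and $\Phi_k(L)\le2W$.

For $1\le t\le L$, apply Lemma~\ref{lem:two} with $i_k=j_k(t)$ and with $\mathcal J_k$ consisting of the intervals $\{j_k(t'),j_k(t')+1\}$ for $0\le t'<t$. The intervals in the lemma all have size two and start at least $3$ apart, so they are separated, and they occur in the required order. The tie at $v_k$ is accepted exactly when $\Delta_{v_k}(j_k(t))\ge\Phi_k(t-1)$. Hence $\Phi_k(t)\ge2\Phi_k(t-1)$ for at least one $k$, and the product $\Phi_1\Phi_2$ at least doubles at each step. We obtain
\[
 4W^2\ge\Phi_1(L)\Phi_2(L)\ge2^L>4W^2,
\]
which proves the claim.

By the claim, each index lies in at most three of the sets $I_v$, so $\sum_v|I_v|\le3n$. The number $\kappa_v$ exceeds the number of nonzero differences $\Delta_v(i)$ by at most one. If $|N_v|\ge4$, this gives $\kappa_v\le v-x_v+3\le|I_v|+K+2$. Otherwise $\kappa_v\le5$. The three positions $v>n-5$ contribute at most $3n$. In total,
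\[
 \sum_v\kappa_v\le(K+8)n\le(12\log_2W+29)n.
\]
If the weights are pairwise distinct for each $v$, then $\sum_v\kappa_v=\binom{n-1}2\ge n(n-3)/2$, which gives the bound on $W$.

For the converse, put $m=\lfloor\log_2W\rfloor+1$. Let $w_{u,v}=-2^{u-v+m}$ for $u\ge v-m$, and $w_{u,v}=0$ otherwise. This rule accepts every tie that the nearest-first rule accepts, so it is valid by Theorem~\ref{thm:feasible}. It has $|w_{u,v}|\le W$ and $\kappa_v=\min(v,m+1)$.
\end{proof}

\subsection{Discussion}

Lexicographic symmetry breaking is usually justified by choosing a lexicographically extreme member of each isomorphism class \cite{crawford}. This approach gives valid constraints for matrices \cite{flener}, graphs \cite{codish13} and digraphs \cite{rintanen}. Recent work seeks stronger partial constraints for undirected graphs \cite{codish26} and studies the complexity of complete ones \cite{anders}. Those papers ask how much symmetry valid constraints remove, and at what cost. We ask which additions to a fixed system are valid at all. It is known in other settings that combining symmetry-breaking constraints can be unsafe \cite{katsirelos}.

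Apart from \cite{zm}, the closest setting is doubly lexical ordering of matrices \cite{lubiw,flener}. There, rows and columns are permuted independently, which is the two-layer case of Theorem~\ref{thm:np}. With three layers, the middle layer forces the same permutation on both sides (Lemma~\ref{lem:lift}). Eq.~\eqref{eq:succ} itself is the labeling of Coffman and Graham \cite{coffman}, applied to the transitive closure and read backwards. Algorithm~\ref{alg:index} combines the greedy procedure of \cite{coffman,zm} with partition refinement as used for doubly lexical ordering \cite{lubiw,paige}. Thus Theorem~\ref{thm:feasible} adapts known techniques, and our main contributions are the negative results. We know of no earlier resolution of the conjecture in the literature.

\section{Conclusion}\label{sec:conclusion}

Ties between successor sets cannot in general be broken by the same lexicographic order on ancestor sets. Although this works for weakly connected DAGs with at most seven nodes, it removes almost every large DAG from the search space. Eq.~\eqref{eq:linear} is a valid replacement. Among total word orders, the only freedom is whether to compare the numbers of ancestors first, and in which direction. Among linear rules with bounded integer weights, truncating the nearest-first rule gives the largest possible total number of distinct weights, up to a constant factor. We leave open (i) whether an eight-node DAG is lost, (ii) which non-transitive decisive word rules are valid when the ancestor sets differ in size, and (iii) what can be gained from rules that also read the shared ancestors.

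\appendix
\section{Example of Indexing the Nine-Node DAG}\label{app:example}

The edges of $T(C_3)$ are $c_i\to b_i$, $b_i\to a_i$ and $c_i\to a_{i+1}$, with subscripts modulo $3$. There are six admissible indexings, which reduce to two under rotation. In each, the twins have indexes $6,7,8$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Nodes with indexes $0,\dots,8$ & $\An(6)$ & $\An(7)$ & $\An(8)$ & Eq.~\eqref{eq:anc} fails at\\
\midrule
$c_0,c_1,c_2,b_0,b_1,b_2,a_0,a_1,a_2$ & $\{0,2,3\}$ & $\{0,1,4\}$ & $\{1,2,5\}$ & $v=6$\\
$c_0,c_2,c_1,b_0,b_2,b_1,a_0,a_2,a_1$ & $\{0,1,3\}$ & $\{1,2,4\}$ & $\{0,2,5\}$ & $v=7$\\
\bottomrule
\end{tabular}
\end{center}
In both rows the largest ancestors are $3,4,5$, so both satisfy the nearest-first rule. In particular, that rule does not remove all symmetry.

We run Algorithm~\ref{alg:index} with $\theta=0$, separating cells by bars.

\textbf{Iteration 1:} Only the sinks are available, and the list becomes $(a_0a_1a_2)$.

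\textbf{Iteration 2:} Each $b_i$ has cost $1$. Choosing $b_2$ gives $(b_2\mid a_0a_1\mid a_2)$.

\textbf{Iteration 3:} Nodes $b_0,b_1,c_2$ have costs $2,2,11$. Choosing $b_1$ gives $(b_1\mid b_2\mid a_0\mid a_1\mid a_2)$.

\textbf{Iterations 4--7:} The algorithm chooses $b_0,c_2,c_1,c_0$, with costs $4,13,19,38$.

\textbf{Output:} the indexing in the first row of the table.

\end{document}
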